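\documentclass[a4paper,journal]{IEEEtran}

\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Bit Rate of Distributed Time-Varying Quadratic Optimization, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how many bits per unit time $N$ agents on a connected undirected graph must exchange to stay within distance $\varepsilon$ of the minimizer of a sum of time-varying quadratic costs on $\R^m$. Only the sum is restricted: its Hessian has eigenvalues in $[h_1,\kappa h_1]$ and changes at rate at most $h_2$, and its minimizer has speed at most $v$. Up to logarithmic factors, the optimal rate is
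\[
\frac{Nmv}{\varepsilon}\min\Big\{\sqrt\kappa,\ m,\ 1+\Big(\frac{mh_2\varepsilon}{h_1v}\Big)^{1/3}\Big\}.
\]
It is attained by a deterministic design that does not know $h_2$. The lower bound holds for every randomized interactive protocol in which timing carries no information, although each agent knows its own cost completely. Without the factor $N$, it also holds for strongly convex local costs. The proof further shows that a single time-invariant problem needs $Nm\min\{\sqrt\kappa,m\}$ bits, up to logarithmic factors. For $\kappa\le m^2$, the design extends to non-quadratic costs with a Lipschitz Hessian.
\end{abstract}

\section{Introduction}

Target tracking, cooperative localization and power dispatch all ask a network to follow the minimizer of a sum of costs that change with the environment \cite{Simonetto20,Shorinwa24}. In such tasks an agent may lose sight of the target, so that its local cost becomes weak or disappears. Jiang, Wu and Wang \cite{Jiang24} therefore required strong convexity only of the global cost. Their design achieves global asymptotic tracking from a lower bound $h_1$ on the global Hessian and a bound $h_2$ on the rate of change of the Hessians. As in \cite{Ren17,Jiang23}, it relies on an estimator through which the agents continually exchange $m\times m$ real matrices. Economy of communication is one of its stated aims, and this raises a basic question. Must the Hessian be transmitted at all, and how much communication does tracking really need?

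Existing lower bounds do not answer it. Those that grow with the condition number $\kappa$ restrict what an algorithm may do. The $\sqrt\kappa$ bounds of \cite{Arjevani15,Scaman17} for time-invariant networks, and of \cite{Madden21} for tracking, confine the iterates to a span generated by prescribed operations. The bound of \cite{Braverman20} allows only matrix-vector queries. Recent accelerated tracking methods \cite{VanScoy26,Kamijima26} are likewise studied in first-order models. None of these models covers an agent that reads its own Hessian and sends a compressed version of it. For arbitrary messages, the bounds of \cite{Tsitsiklis87,Korhonen21} have the order of the length of the solution and do not grow with $\kappa$. Bounds of order $m^2$ are known for linear algebra over finite fields \cite{Sun12} and for problems with integer data \cite{Vempala20,Ghadiri24}, but they do not give the dependence on $\kappa$. One obstacle is that a proposed solution can be checked by exchanging a single gradient, so counting the possible answers cannot prove more.

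We answer the question for distributed time-varying quadratic optimization. The contributions are as follows. (i) We determine the optimal bit rate up to logarithmic factors, on every connected graph and in every range of the parameters (Theorem \ref{thm.main}). Between the gradient regime and the Newton regime lies a cube-root regime, where it is optimal to transmit the Hessian but to let it become very stale. (ii) The lower bound allows arbitrary messages, randomization and local computation, provided that timing carries no information. It rests on a nearly quadratic communication bound for testing whether a sum of two positive semidefinite matrices is nearly singular (Theorem \ref{thm.singular}). This also gives the bit complexity of the time-invariant problem at constant accuracy (Corollary \ref{cor.static}). We know of no earlier proof that the factor $\sqrt\kappa$ is necessary for unrestricted interactive protocols. (iii) The matching design needs no bound on the local costs and no knowledge of $h_2$. For $\kappa\le m^2$ it extends to costs with a Lipschitz Hessian (Corollary \ref{cor.nonquadratic}).

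{\bf Notations.} We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_F$ for the Frobenius norm, and $|x|_P^2=x^\top Px$. The smallest eigenvalue of a symmetric matrix $A$ is $\lambda_1(A)$, and $G^\dagger$ is the pseudoinverse of $G$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Preliminaries and Problem Statement}

\subsection{Preliminaries}

The agents are the nodes of a graph $\mathcal G=(\mathcal N,\mathcal E)$ with $\mathcal N=\{1,\dots,N\}$.

\begin{assumption}\label{as.graph}
(Network) $\mathcal G$ is a connected undirected graph with $N\ge2$.
\end{assumption}

In a \emph{protocol}, the agents send bits over the links of $\mathcal G$, finitely many in each bounded time interval. They share a random seed and know the graph and all constants in the assumptions. The bits that agent $i$ sends at time $t$, and its output $x_i(t)$, are arbitrary measurable functions of the seed, its own data up to time $t$, and the bits it has received earlier. Local memory, local computation and the number of rounds of interaction are unlimited.

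On each link, the time and the sender of the next bit must be determined by the seed and the bits already carried by that link. Some such rule is needed, since a freely chosen real transmission time could encode an entire matrix.

\subsection{Problem Definition}

At time $t\ge0$, agent $i$ learns the whole function
\begin{align}\label{eq.cost}
f_i(x,t)=\tfrac12x^\top H_i(t)x+R_i^\top(t)x+d_i(t),\quad x\in\R^m,
\end{align}
where $H_i(t)$ is symmetric. Let $f=\sum_if_i$ and $H=\sum_iH_i$, and let $r^*(t)$ be the minimizer of $f(\cdot,t)$.

\begin{assumption}\label{as.convex}
(Global curvature) $h_1I\preceq H(t)\preceq LI$ for all $t$, where $h_1>0$ and $\kappa=L/h_1\ge2$.
\end{assumption}

\begin{assumption}\label{as.rate}
(Global variation) There are $h_2\ge0$ and $v>0$ such that $|H(t)-H(s)|\le h_2|t-s|$ and $|r^*(t)-r^*(s)|\le v|t-s|$ for all $s,t$. Moreover, $r^*(0)=0$.
\end{assumption}

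A family \eqref{eq.cost} that satisfies Assumptions \ref{as.convex} and \ref{as.rate} is \emph{admissible}. Its local costs may be non-convex, may vanish, and may jump in time. An admissible family is \emph{regular} if, for every $i$, $H_i(t)\succeq(h_1/N)I$, $H_i$ is $h_2$-Lipschitz, and $R_i$ is bounded and Lipschitz.

A protocol \emph{$\varepsilon$-tracks} a class of families if
\[
\Pr\big(|x_i(t)-r^*(t)|\le\varepsilon\big)\ge2/3
\]
for every family in the class, every $i$ and every $t$. The family is fixed before the seed is drawn. Let $B(T)$ be the number of bits sent on all links up to time $T$. The \emph{rate} of the protocol is the supremum over the class of $\limsup_{T\to\infty}\E B(T)/T$. We seek the smallest possible rate, which will be expressed through
\begin{align}\label{eq.Lambda}
\Gamma=\frac{mh_2\varepsilon}{h_1v},\qquad
\Lambda=\min\{\sqrt\kappa,\ m,\ 1+\Gamma^{1/3}\}.
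\end{align}

\begin{remark}
Keeping a copy of $H$ accurate to $h_1$ takes about $m^2h_2/h_1$ numbers per unit time. Keeping a copy of $r^*$ accurate to $\varepsilon$ takes about $mv/\varepsilon$. Their ratio is $\Gamma$. The constants $h_1$ and $h_2$ play the same roles as in \cite{Jiang24}, except that $h_2$ here refers to the global Hessian and to the spectral norm. The condition $r^*(0)=0$ sets aside the one-time cost of finding the initial minimizer.
\end{remark}

\section{Design Based on a Sum Estimator and a Preconditioned Optimizer}

Let $\tau=\varepsilon/(4v)$. At time $k\tau$ each agent stores its current cost. During the following period the agents approximately minimize $F=f(\cdot,k\tau)$. Working on a stored cost is the long-step idea of \cite{Madden21}. All agents hold the same estimate $\hat x$ and the same symmetric matrix $\hat H$, and they search in the ball
\[
\mathcal B=\{x:|x-\hat x|\le\varepsilon\}.
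\]
The analysis will show that $r^*(k\tau)\in\mathcal B$.

\subsection{Sum Estimator}

Local gradients can be arbitrarily large even when their sum is small. We handle this by reducing modulo an integer, as in lattice quantization \cite{Davies21}.

\begin{lemma}\label{lem.sum}
Let $0<b\le a$, and let agent $i$ hold $s_i\in\R$ with $|\sum_is_i|\le a$. All agents can obtain the same estimate of $\sum_is_i$, with error at most $b$, using $CN\ln(Na/b)$ bits.
\end{lemma}
\begin{proof}
Agent $i$ rounds $Ns_i/b$ to an integer $n_i$. The sum $n=\sum_in_i$ satisfies $|n|\le2Na/b$ and $|bn/N-\sum_is_i|\le b$. The agents add the $n_i$ modulo $2\lceil2Na/b\rceil+1$ along a spanning tree and send the result back along it. This residue determines $n$.
\end{proof}

On $\mathcal B$ we have $|\nabla F|\le2L\varepsilon$. Applying Lemma \ref{lem.sum} to each entry gives two operations.
\begin{itemize}
\item A \emph{gradient sum} at $x\in\mathcal B$ uses $CNm\ln(Nm\kappa)$ bits and returns $g(x)$ with
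\[
|g(x)-\nabla F(x)|\le\zeta:=h_1\varepsilon/(14\kappa)^3.
\]
\item A \emph{refresh} uses $CNm^2\ln(Nm\kappa)$ bits and returns a symmetric $\hat H$ with $|\hat H-\nabla^2F(\hat x)|\le h_1$. In particular, $0\preceq\hat H\preceq(L+h_1)I$.
\end{itemize}

\subsection{Preconditioned Optimizer with Adaptive Refresh}

For $K\in\{4,16,64,\dots\}$, define
\[
P=\hat H+\tfrac12(K-1)h_1I.
\]
Like the Dead Zone Algorithm of \cite{Jiang24}, the shift makes an inaccurate Hessian estimate safe to invert. Shifted and quantized preconditioners appear in \cite{Zhang15,Alimisis21}, and old Hessians are reused in \cite{Doikov23}.

A \emph{cycle} starts from a point $y_0=z_0\in\mathcal B$ and runs an accelerated iteration of the type in \cite{Auslender06}. For $0\le j<4\sqrt K$, with $\alpha_j=2/(j+2)$,
\begin{align}
p_j&=(1-\alpha_j)y_j+\alpha_jz_j,\nonumber\\
z_{j+1}&=\arg\min_{z\in\mathcal B}\Big\{g(p_j)^\top z+\frac{|z-z_j|_P^2}{j+1}\Big\},\label{eq.prox}\\
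y_{j+1}&=(1-\alpha_j)y_j+\alpha_jz_{j+1}.\nonumber
\end{align}
The procedure $\mathrm{Opt}(K)$ runs $n_0=\lceil5+2\log_2\kappa\rceil$ cycles and returns the last $y$. The first cycle starts from $\hat x$, and each later cycle starts from the last $y$ of the previous one.

\begin{lemma}\label{lem.opt}
Let $h_1I\preceq\nabla^2F\preceq LI$, and let the minimizer $r$ of $F$ lie in $\mathcal B$. Put $E=\sup_{\mathcal B}|\hat H-\nabla^2F|$. If $1+2E/h_1\le K\le12\kappa$, then $y=\mathrm{Opt}(K)$ satisfies $|y-r|\le\varepsilon/(4\kappa)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app.opt}.
\end{proof}

The agents do not know $E$, so Algorithm \ref{alg} increases $K$ until a gradient test is passed. It refreshes $\hat H$ once the gradient sums since the last refresh have cost about as much as a refresh, which is the classical rent-or-buy rule. The output is $x_i(t)=\hat x$.

\begin{algorithm}[!h]
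\caption{Tracking with Adaptive Hessian Refresh}\label{alg}
\begin{algorithmic}[1]
\State $\hat x\leftarrow0$, \ $w\leftarrow7m$
\For{$k=0,1,2,\dots$}
  \State Store $f_i(\cdot,k\tau)$, and set $K\leftarrow4$
  \Repeat
    \If{$w+\sqrt K>7m$}
      \State Refresh $\hat H$, and set $w\leftarrow0$, $K\leftarrow4$
    \EndIf
    \State $y\leftarrow\mathrm{Opt}(K)$, \ $w\leftarrow w+\sqrt K$, \ $K\leftarrow4K$
  \Until{$|g(y)|\le3h_1\varepsilon/8$}
  \State $\hat x\leftarrow y$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Every decision in Algorithm \ref{alg} depends only on sums that have crossed every link of the spanning tree. The number of bits per period is bounded, so they can be placed in fixed time slots. Thus the design obeys the timing rule.
\end{remark}

\section{Communication Rate Analysis}

The main result states that Algorithm \ref{alg} is optimal up to logarithmic factors.

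\begin{theorem}\label{thm.main}
Let Assumption \ref{as.graph} hold, let $\varepsilon>0$, and put $\mathcal R_0=Nmv\Lambda/\varepsilon$, with $\Lambda$ given by \eqref{eq.Lambda}.
\begin{enumerate}[(i)]
\item For every admissible family, Algorithm \ref{alg} ensures $|x_i(t)-r^*(t)|\le\varepsilon$ for all $i$ and $t$. Its rate is at most $C\mathcal R_0\ln^2(Nm\kappa)$.
\item Every protocol that $\varepsilon$-tracks the admissible families has rate at least $c\mathcal R_0/\ln^9(2m)$.
\item Every protocol that $\varepsilon$-tracks the regular families has rate at least $c\mathcal R_0/(N\ln^9(2m))$ on that class.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app.upper} and \ref{app.lower}.
\end{proof}

The lower bounds come from the following two-party result.

\begin{theorem}\label{thm.singular}
Alice and Bob hold positive semidefinite $m\times m$ matrices $H_A$ and $H_B$ with $H_A+H_B\preceq I$. They are promised that
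\[
\lambda_1(H_A+H_B)\le m^{-3}\quad\text{or}\quad\lambda_1(H_A+H_B)\ge m^{-2}.
\]
For $m\ge C$, every public-coin protocol that decides between the two cases with error probability at most $1/10$ exchanges at least $cm^2/\ln^6m$ bits in the worst case.
\end{theorem}
\begin{proof}
See Appendix \ref{app.singular}.
\end{proof}

The argument has three parts. First, the number of eigenvalues of a $d\times d$ Gaussian matrix above a threshold fluctuates so little that it reveals the scale of the matrix to within about $1/d$. By the Gap-Hamming theorem \cite{CR12}, learning this number costs about $d^2$ bits. Second, the number exceeds $p$ exactly when the corresponding eigenspace meets a random subspace of codimension $p$ nontrivially. We express this as the near-singularity of a matrix that is only polylogarithmically larger. Third, about $m/\sqrt\chi$ successive solves at condition number $\chi$ decide near-singularity. A tracking protocol can be made to perform these solves in time about
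\[
\frac{h_1\chi}{h_2}+\frac{m}{\sqrt\chi}\cdot\frac{\varepsilon}{v},
\]
where the first term is the time needed to install the Hessian. The two terms balance at $\sqrt\chi=\Gamma^{1/3}$.

\begin{remark}
Several ingredients have precedents. Gap-Hamming is used for trace estimation in \cite{Meyer21}, and eigenvalue estimation is reduced to regression in the query model in \cite{Braverman20}. Counting positive eigenvalues through the null vectors of an operator built from a matrix sign function comes from lattice gauge theory, as does linearizing a rational approximation of that function \cite{Neuberger98,Narayanan00}. We also use randomly shifted rounding \cite{Saks99} and symmetrization over the agents \cite{Phillips12}.
\end{remark}

The same proof settles the time-invariant problem.

\begin{corollary}\label{cor.static}
Let Assumptions \ref{as.graph} and \ref{as.convex} hold, with time-invariant costs and $|r^*|\le1$. Require each agent to output a point within $1/6$ of $r^*$ with probability at least $2/3$. Put $B_0=Nm\min\{\sqrt\kappa,m\}$. The optimal worst-case expected number of bits lies between
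\[
cB_0/\ln^9(2m)\quad\text{and}\quad CB_0\ln^2(Nm\kappa).
\]
The lower bound divided by $N$ holds even if $H_i\succeq(h_1/N)I$ for all $i$.
\end{corollary}
\begin{proof}
See Appendix \ref{app.lower}.
\end{proof}

\section{Extensions: Non-Quadratic Cost Functions}

We now let the $f_i(\cdot,t)$ be arbitrary twice continuously differentiable functions.

\begin{assumption}\label{as.general}
The global cost satisfies $h_1I\preceq\nabla^2f\preceq LI$ and
\[
|\nabla^2f(x,t)-\nabla^2f(y,s)|\le h_2|t-s|+h_3|x-y|.
\]
Its minimizer is $v$-Lipschitz in time, and $r^*(0)=0$.
\end{assumption}

\begin{corollary}\label{cor.nonquadratic}
Let Assumptions \ref{as.graph} and \ref{as.general} hold, with $2\le\kappa\le m^2$. Then the conclusions of Theorem \ref{thm.main}(i) hold with $h_2+h_3v$ in place of $h_2$. If $h_3v\le h_2$, this rate is optimal up to logarithmic factors.
\end{corollary}
\begin{proof}
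See Appendix \ref{app.general}.
\end{proof}

The algorithm is unchanged, and it uses neither $h_2$ nor $h_3$.

\section{Examples}

Both examples are analytic consequences of Theorem \ref{thm.main}. They omit constants and powers of $\ln(Nm\kappa)$.

{\bf Example 1.} Let $\kappa\le m^2$, let the network have a budget of $N\rho$ bits per unit time, and put $\rho_H=m^2h_2/h_1$. Solving $\mathcal R_0=N\rho$ for $\varepsilon$ gives the optimal tracking error
\[
\frac{mv}{\rho}\sqrt{\min\Big\{\kappa,\ 1+\frac{\rho_H}{\rho}\Big\}}.
\]
For $\rho\le\rho_H/\kappa$, no way of encoding Hessians improves on accelerated gradient steps. For $\rho_H/\kappa\le\rho\le\rho_H$, the error falls like $\rho^{-3/2}$. For $\rho\ge\rho_H$, the agents do as well as if one of them knew $r^*(t)$ and only had to announce it.

{\bf Example 2.} Let $\Gamma=\sqrt\kappa\le m$. Accelerated gradient steps without a preconditioner send about $\sqrt\kappa$ vectors per agent and period. Keeping the Hessian accurate to $h_1$ costs the equivalent of $\Gamma=\sqrt\kappa$ vectors as well. Algorithm \ref{alg} needs only $\kappa^{1/6}$, and no protocol needs fewer. In the worst case it lets the error of $\hat H$ grow to about $\kappa^{1/3}h_1$.

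\section{Conclusion}

The bit rate of distributed time-varying quadratic optimization is $Nmv\Lambda/\varepsilon$, up to logarithmic factors. It is attained by refreshing a Hessian estimate only when the gradient exchanges have paid for it. We have not optimized the logarithms, and the model ignores link delays. The factor $N$ in the lower bound uses unrestricted local costs, so the dependence on $N$ for regular families remains open. So does the variant in which $|\nabla_tf_i|$, rather than the speed of $r^*$, is prescribed.

\appendix

\subsection{Two Auxiliary Lemmas}

\begin{lemma}\label{lem.ghd}
\cite{CR12}: Let Alice and Bob hold $a,b\in\{-1,1\}^n$ with $|a^\top b|\ge\sqrt n$. Every public-coin protocol that finds the sign of $a^\top b$ with error probability at most $1/3$ exchanges at least $cn$ bits in the worst case.
\end{lemma}

A $d\times d$ GOE matrix is symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $2/d$ on the diagonal and $1/d$ off it. Let $\varrho$ be the semicircle law on $[-2,2]$.

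\begin{lemma}\label{lem.rmt}
Let $Z$ be a GOE matrix, and let $G$ be a $p\times d$ matrix, $p\le d$, with independent $\mathcal N(0,1/d)$ entries.
\begin{enumerate}[(a)]
\item \cite{Davidson01}: $\Pr(|Z|>3)$ and $\Pr(|G|>3)$ tend to $0$ as $d\to\infty$.
\item \cite{Aizenman17}: The expected number of eigenvalues of $Z$ in any interval of length $\ell$ is at most $Cd\ell$.
\item \cite{ORourke10}: Let $k/d$ converge to a point of $(0,1)$, and let $\varrho([\gamma_k,2])=k/d$. The difference between the $k$-th largest eigenvalue of $Z$ and $\gamma_k$, multiplied by $d/\sqrt{\ln d}$, converges in law to a centered Gaussian variable.
\item \cite{Muirhead82}: If $X$ consists of $k\le p-2$ fixed columns of $G$, then $\E(X^\top X)^{-1}=dI/(p-k-1)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem.opt}}\label{app.opt}

The hypothesis on $K$ gives, on $\mathcal B$,
\begin{align}\label{eq.sandwich}
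\nabla^2F\preceq P\preceq\nabla^2F+(K-1)h_1I\preceq K\nabla^2F.
\end{align}
All iterates lie in $\mathcal B$. Put $V_j=F(y_j)-F(r)-2\varepsilon\zeta$. We have $y_{j+1}-p_j=\alpha_j(z_{j+1}-z_j)$, $\alpha_j/2\le1/(j+1)$ and $|z_{j+1}-r|\le2\varepsilon$. Hence the first inequality in \eqref{eq.sandwich} and the convexity of $F$ yield
\begin{align*}
V_{j+1}\le{}&(1-\alpha_j)V_j\\
&+\alpha_j\Big(g(p_j)^\top(z_{j+1}-r)+\frac{|z_{j+1}-z_j|_P^2}{j+1}\Big).
\end{align*}
By optimality in \eqref{eq.prox}, the last bracket is at most
\[
\big(|z_j-r|_P^2-|z_{j+1}-r|_P^2\big)/(j+1).
\]
Multiply by $(j+1)(j+2)$ and sum over $j$. This gives $j(j+1)V_j\le2|z_0-r|_P^2$.

By \eqref{eq.sandwich}, $|y-r|_P^2\le2K(F(y)-F(r))$ on $\mathcal B$. Taking $j=4\sqrt K$, the last point $y$ of a cycle therefore satisfies
\[
|y-r|_P^2\le\tfrac14|z_0-r|_P^2+4K\varepsilon\zeta.
\]
Since $h_1I\preceq P\preceq KLI$ and $K\le12\kappa$, after $n_0$ cycles
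\[
h_1|y-r|^2\le4^{-n_0}KL\varepsilon^2+\tfrac{16}3K\varepsilon\zeta\le\frac{h_1\varepsilon^2}{16\kappa^2}.
\]

\subsection{Proof of Theorem \ref{thm.main}(i)}\label{app.upper}

{\em (1) Accuracy.} Suppose that $r^*(k\tau)\in\mathcal B$, as is the case for $k=0$. We always have $E\le L$. If $1+2E/h_1\le K\le12\kappa$, Lemma \ref{lem.opt} gives $|\nabla F(y)|\le h_1\varepsilon/4$, and the test is passed. Hence every value of $K$ that is tried, or that triggers a refresh, satisfies
\begin{align}\label{eq.K}
K\le4(1+2E/h_1)\le12\kappa.
\end{align}
Immediately after a refresh, $E\le h_1$ and $K=4$ succeeds. Thus the loop ends, with at most one refresh per period.

A point that passes the test has $|\nabla F(y)|\le h_1\varepsilon/2$, and so $|y-r^*(k\tau)|\le\varepsilon/2$. It stays within $\varepsilon$ of $r^*(t)$ throughout $[k\tau,(k+2)\tau]$. This continues the induction and proves the error bound.

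{\em (2) Rate.} Between consecutive refreshes, the values $\sqrt K$ that are tried sum to at most $7m$. Including one refresh, such an interval therefore uses at most $CNm^2\ln^2(Nm\kappa)$ bits.

At $j$ periods after a refresh, $E\le h_1+h_2j\tau$, so \eqref{eq.K} gives
\[
K\le12\min\{\kappa,1+j\Gamma/m\}.
\]
The values $\sqrt K$ within a period double at each attempt, and $2\sqrt{12}<7$. If the next refresh occurs after $s\ge1$ periods, its trigger condition implies
\begin{align}\label{eq.epoch}
m\le2s\min\{\kappa,1+s\Gamma/m\}^{1/2}.
\end{align}
For $a=m/s$ we obtain $a\le m$, $a\le2\sqrt\kappa$ and $a^2\le4(1+\Gamma/a)$. Hence $a\le3\Lambda$. Refreshes are thus at least $m/(3\Lambda)$ periods apart, which proves the bound on the rate.

\subsection{Proof of Theorem \ref{thm.singular}}\label{app.singular}

Let $m$ be large, and put
\[
d=\Big\lfloor\frac m{33\ln^2m}\Big\rfloor,\quad
n=\Big\lfloor\frac{d^2}{\ln^2d}\Big\rfloor,\quad
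p=\lfloor d\varrho([1,2])\rfloor.
\]
From the inputs $a,b$ of Lemma \ref{lem.ghd}, the players will build $H_A$ and $H_B$ using public coins and no communication. Let $\alpha=a^\top b/n$, so that $|\alpha|\ge(\ln d)/d$.

{\em (1) From the inner product to an eigenvalue count.} Draw independent public GOE matrices $Z_0,\dots,Z_n$ and an independent public $G$ as in Lemma \ref{lem.rmt}. Define
\begin{align*}
W_A&=\frac1{16}\Big(\sqrt2Z_0+\frac1{\sqrt n}\sum_{l=1}^na_lZ_l-2I\Big),\\
W_B&=\frac1{16\sqrt n}\sum_{l=1}^nb_lZ_l.
\end{align*}
Then $W=W_A+W_B=(\sqrt{1+\alpha/2}\,Z-I)/8$ for a GOE matrix $Z$. The number $n_+$ of positive eigenvalues of $W$ is the number of eigenvalues of $Z$ above $(1+\alpha/2)^{-1/2}$. This threshold is at most $1-(\ln d)/(5d)$ if $\alpha>0$, and at least $1+(\ln d)/(5d)$ if $\alpha<0$.

Apply Lemma \ref{lem.rmt}(c) with $k=p\pm1$, for which $\gamma_k=1+O(1/d)$. With probability $1-o(1)$,
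\begin{align}\label{eq.count}
n_+\ge p+1\ \text{ if }\alpha>0,\qquad n_+\le p-2\ \text{ if }\alpha<0.
\end{align}
By Lemma \ref{lem.rmt}(a), with probability $1-o(1)$ also $|W_A|,|W_B|\le1/2$ and $|G|\le3$.

By Lemma \ref{lem.rmt}(b), the mean eigenvalue density of $W$ is at most $Cd$. For a small $c$, an eigenvalue in $(-c/d,c/d)$ thus has probability at most $1/40$. The sum of $1/|\lambda|$ over the eigenvalues with $c/d\le|\lambda|\le1$ has expectation at most $Cd\ln d$. By Markov's inequality, except with probability $1/20+o(1)$, the eigenvalues $\omega_k$ of $W$ satisfy
\begin{align}\label{eq.wegner}
c/d\le|\omega_k|\le1,\qquad\sum_k1/|\omega_k|\le Cd\ln d.
\end{align}

{\em (2) A rational sign function.} Let $\delta=1/\ln d$ and $J=\lceil4\ln^2d\rceil$. For integers $|j|\le J$, put
\[
\eta_j=e^{j\delta},\quad
c_j=\Big(\frac{2\delta\eta_j}{\pi(1+\eta_j)}\Big)^{1/2},\quad
D_j(\lambda)=\frac{\lambda-\mathrm i\eta_j}{1+\eta_j}.
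\]
For real $\lambda\ne0$, define
\begin{align*}
s(\lambda)&=\sum_{|j|\le J}c_j^2\re D_j(\lambda)^{-1}\\
&=\sgn(\lambda)\frac\delta\pi\sum_{|j|\le J}\sech(j\delta-\ln|\lambda|).
\end{align*}
The Fourier transform of $\sech$ at frequency $\xi$ is $\pi\sech(\pi\xi/2)$. Poisson summation therefore gives, for every real $u$,
\[
\Big|\frac\delta\pi\sum_{j\in\mathbb Z}\sech(j\delta-u)-1\Big|
\le2\sum_{k\ge1}\sech\frac{\pi^2k}{\delta}\le Cd^{-9}.
\]
For $c/d\le|\lambda|\le1$, the omitted terms $|j|>J$ contribute at most $Cde^{-J\delta}\le Cd^{-3}$. On this range,
\begin{align}\label{eq.sign}
|s(\lambda)-\sgn(\lambda)|\le d^{-2}.
\end{align}
On the same range, $|D_j(\lambda)|^{-1}\le1+1/|\lambda|\le Cd$, and
\begin{align*}
\psi(\lambda)^2&:=1+\sum_jc_j^2|D_j(\lambda)|^{-2}\\
&=1+\frac{2\delta}\pi\sum_j\frac{\eta_j+\eta_j^2}{\lambda^2+\eta_j^2}
\le\frac2{|\lambda|}+C\ln d.
\end{align*}
Write $D_j=D_j(W)$ and $\Psi=\psi(W)\succeq I$. By \eqref{eq.wegner},
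\begin{align}\label{eq.trace}
d\le\tr\Psi^2\le\vartheta:=Cd\ln d.
\end{align}

{\em (3) From the count to near-singularity.} Let $z=(x,(y_j))$ with $x\in\R^d$ and $y_j\in\mathbb C^d$. Define the real-linear map $Mz=e=((e_j),e',e'')$ by
\begin{align*}
e_j&=D_jy_j-c_jx,\\
e'&=x-\textstyle\sum_jc_j\re y_j,\qquad e''=Gx.
\end{align*}

Suppose first that $n_+\ge p+1$. The positive eigenspace of $W$ then contains a unit vector $x$ with $Gx=0$. Take $y_j=c_jD_j^{-1}x$. Only $e'=x-s(W)x$ can be nonzero, so \eqref{eq.sign} gives
\begin{align}\label{eq.yes}
|z|\ge1,\qquad|Mz|\le d^{-2}.
\end{align}

Suppose next that $n_+\le p-2$. Condition on a $W$ that satisfies \eqref{eq.wegner}, and work in a real orthonormal eigenbasis of $W$. Subscripts $+$ and $-$ refer to its positive and negative eigenspaces. The blocks $G_+$ and $G_-$ are independent Gaussian matrices. By Lemma \ref{lem.rmt}(d) and \eqref{eq.trace},
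\begin{align*}
\E|\Psi_+G_+^\dagger|_F^2&\le d\tr\Psi_+^2\le\vartheta^2,\\
\E|\Psi_+G_+^\dagger G_-\Psi_-|_F^2
&=\frac{\tr\Psi_-^2}d\,\E|\Psi_+G_+^\dagger|_F^2\le\vartheta^2.
\end{align*}
Except with probability $1/50$, both matrices have norm at most $10\vartheta$. Assume that this is so.

For an arbitrary $z$, we have $y_j=D_j^{-1}(e_j+c_jx)$. Substituting into the definition of $e'$ gives
\[
2x_-=e'+\sum_jc_j\re(D_j^{-1}e_j)+(s(W)-\sgn(W))x.
\]
Apply the Cauchy--Schwarz inequality in each coordinate of the eigenbasis. Together with \eqref{eq.sign}, this yields
\[
|\Psi_-^{-1}x_-|\le|e|+d^{-2}|x|.
\]
Moreover, $x_+=G_+^\dagger(e''-G_-x_-)$ and $|\Psi|^2\le\vartheta$. Therefore
\begin{align*}
|\Psi x|&\le11\vartheta|\Psi_-^{-1}x_-|+10\vartheta|e|\\
&\le21\vartheta\big(|e|+d^{-2}|\Psi x|\big).
\end{align*}
For large $d$, it follows that $|\Psi x|\le42\vartheta|e|$. The formula for $y_j$ gives $|z|\le|\Psi x|+\max_j|D_j^{-1}|\,|e|$. We conclude that
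\begin{align}\label{eq.no}
|z|\le Cd\ln d\,|Mz|\quad\text{for all }z.
\end{align}

{\em (4) Splitting between the players.} Let $M_B$ send $z$ to $((W_By_j/(1+\eta_j))_j,0,0)$, and put $M_A=M-M_B$. Bob knows $M_B$ and Alice knows $M_A$. We have $|M_B|\le1$. Since $\sum_jc_j^2\le C\ln d$, we also have $|M_A|^2\le C\ln d$.

Introduce a further variable $\xi$ in the target space of $M$, and consider the quadratic forms
\[
Q_A=|M_Az+\xi|^2,\qquad Q_B=|M_Bz-\xi|^2.
\]
The real dimension of $(z,\xi)$ is at most $(8J+7)d\le m$. Let $H_A$ and $H_B$ be the matrices of these forms divided by $C\ln d$, with $C$ so large that $H_A+H_B\preceq I$. On the unused coordinates, let $H_A=I$ and $H_B=0$.

If \eqref{eq.yes} holds, the choice $\xi=M_Bz$ gives
\[
\lambda_1(H_A+H_B)\le d^{-4}\le m^{-3}.
\]
If \eqref{eq.no} holds, use $|Mz|^2\le2(Q_A+Q_B)$ and $|\xi|\le\sqrt{Q_B}+|z|$. These give
\[
\lambda_1(H_A+H_B)\ge\frac c{d^2\ln^3d}\ge m^{-2}.
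\]
By \eqref{eq.count}, a protocol as in the theorem finds the sign of $a^\top b$. Its error probability is at most $1/10+1/20+1/50+o(1)<1/3$. By Lemma \ref{lem.ghd}, it uses at least $cn\ge cm^2/\ln^6m$ bits.

\subsection{The Cost of Successive Linear Solves}

A \emph{$(\chi,q)$-solver} is a protocol on $\mathcal G$ for the following task. Agent $i$ first receives a symmetric matrix $A_i$, where $A=\sum_iA_i$ satisfies $I\preceq A\preceq(1+\chi)I$. There follow $q$ stages. In stage $k$, agent $i$ receives a vector $b_{ik}$, and the \emph{target} $A^{-1}\sum_ib_{ik}$ has norm at most $1$. Before the next stage, each agent must output a vector that is within $1/6$ of the target with probability at least $2/3$.

All inputs are fixed before the seed is drawn. The \emph{cost} of the solver is the supremum over the inputs of the expected number of bits. An input is \emph{regular} if $A_i\succeq I/N$ and $|b_{ik}|\le m^{40}$ for all $i$ and $k$.

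\begin{lemma}\label{lem.solver}
There is an absolute constant $C_0$ for which the following hold.
\begin{enumerate}[(a)]
\item Every solver, even one for regular inputs only, has cost at least $Nm/12$.
\item Let $m\ge C_0$ and $C_0\ln^{16}m\le\chi\le m^2$, and put $q=\lceil8m\ln m/\sqrt\chi\rceil$. Every $(\chi,q)$-solver has cost at least $cNm^2/\ln^8m$. Every $(\chi,q)$-solver for regular inputs has cost at least $cm^2/\ln^8m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $A_i=I/N$. By comparing volumes, the unit ball contains at least $3^m$ points at pairwise distances greater than $1/3$. Give a uniformly random one to agent $1$, and give zero to the others.

Fix the seed and an agent $i\ne1$. Its first output is determined by the string of bits on its links. By the timing rule, these strings form a prefix-free set, so at most $2^{m-1}$ of them have length below $m$. Each string leads to a correct output for at most one target. The probability of a correct output with fewer than $m$ bits is thus at most $2^{m-1}/3^m\le1/3$. Hence the links of agent $i$ carry at least $m/3$ bits in expectation. Summing over $i\ne1$ counts each bit at most twice, and this proves (a).

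For (b), we turn a solver of cost $\mathcal C$ into a protocol for the problem of Theorem \ref{thm.singular}.

{\em (1) A Chebyshev test.} Put
\[
A=I+\chi(H_A+H_B),\quad\gamma=\frac\chi{m^2},\quad\Phi=(1+\gamma)A^{-1}.
\]
Always $0\preceq\Phi\preceq(1+\gamma)I$. If $\lambda_1(H_A+H_B)\ge m^{-2}$, then $|\Phi|\le1$. In the other case, $|\Phi|\ge1+\gamma/2$.

Let $u_{-1}=0$, let $u_0$ be a public uniformly random unit vector, and define
\begin{align}\label{eq.cheb}
u_{k+1}=\big[2\Phi u_k-u_{k-1}\big]_k,\qquad0\le k<q.
\end{align}
Here $[\cdot]_k$ rounds each coordinate to a grid of mesh $m^{-15}$ with a fresh public uniformly random shift.

Without rounding, $u_k=U_k(\Phi)u_0$, where $U_k$ is the Chebyshev polynomial of the second kind. Recall that $|U_k|\le k+1$ on $[0,1]$, and that
\[
e^{k\theta}\le U_k(\cosh\theta)\le(k+1)e^{k\theta},\qquad\theta\ge0.
\]
We have $\cosh(\sqrt\gamma/2)\le1+\gamma/2$ and $\cosh\sqrt{2\gamma}\ge1+\gamma$. For large $C_0$ we also have $q+1\le m$. It follows that $|U_k(\Phi)|\le m^{13}$ for $k\le q$. Rounding therefore changes each $u_k$ by at most $qm^{13}m^{-14.5}\le1$. In particular, $|u_k|\le m^{14}$.

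If $|\Phi|\le1$, then $|u_q|\le m+1$. If $|\Phi|\ge1+\gamma/2$, then $U_q(|\Phi|)\ge m^4$. With probability $1-o(1)$, the component of $u_0$ along a top eigenvector has size at least $1/m$, and then $|u_q|\ge m^3-1$. So $u_q$ decides the problem.

It suffices to compute each $A^{-1}u_k$ to within $m^{-18}$. Indeed, this moves the argument in \eqref{eq.cheb} by at most $4m^{-18}$. The probability that any of the $qm$ coordinates lies that close to a rounding boundary is at most $8/m$.

{\em (2) Refinement with independent copies.} Use $\ell=\lceil32\log_2m\rceil$ levels, each with $\lceil40\ln m\rceil$ independent copies of the solver. Each copy runs through all $q$ stages. For each copy, choose publicly an independent uniformly random agent $i$, and let $i'$ be the first agent other than $i$. Alice simulates agent $i$ and Bob simulates all the others. By the timing rule, they need to exchange only the bits on the links of $i$. Every agent receives $I/N$, to which agent $i$ adds $\chi H_A$ and agent $i'$ adds $\chi H_B$.

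In stage $k$, start from $y_0=0$ and visit the levels $l=0,\dots,\ell-1$. Put $\beta_l=2^{-l}m^{14}$. In the copies of level $l$, agents $i$ and $i'$ receive, respectively,
\[
\beta_l^{-1}(u_k-y_l-\chi H_Ay_l)\quad\text{and}\quad-\beta_l^{-1}\chi H_By_l,
\]
and all other agents receive zero. The target is $\beta_l^{-1}(A^{-1}u_k-y_l)$.

Fix a $1/6$-net of the unit ball with at most $13^m$ points. Alice selects a net point $\hat r$ that is within $1/3$ of more than half of her outputs at this level, or any net point if there is none. She sends its index, and both players set $y_{l+1}=y_l+\beta_l\hat r$.

Suppose that the target has norm at most $1$ and that most outputs are correct. Then such a point exists, and every such point is within $1/2$ of the target. Hence $|A^{-1}u_k-y_{l+1}|\le\beta_{l+1}$. The last level gives the accuracy $\beta_\ell\le m^{-18}$. Since always $|y_l|\le2m^{14}$, the input vectors have norm at most $m^{40}$ whenever $|u_k|\le m^{14}$.

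{\em (3) Hiding Alice's agent.} We modify the inputs of every copy as follows. Consider any scalar entry of the vectors, or of the upper triangle of the symmetric matrices. To its $N$ local values, add a fresh public centered Gaussian vector with covariance $\sigma^2(I-\mathbf 1\mathbf 1^\top/N)$, where $\mathbf 1$ is the all-ones vector. This leaves all sums unchanged.

Fix the shares of Alice and Bob. Changing $i$ then shifts the mean of the Gaussian input by a bounded vector in the zero-sum subspace. Choose $\sigma$ so large that, for each $i$, the law of the whole input is within total variation $1/m$ of its law for $i=1$.

{\em (4) Correctness.} The solver has a guarantee only for inputs that do not depend on its seed. We therefore analyze an \emph{ideal run}. In this run, stage $k$ always uses the vector $u_k$ of \eqref{eq.cheb}. Whenever a target has norm above $1$, both shares are replaced by zero.

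Condition on $(u_k)$ and on the randomness of the levels below $l$. All shares of level $l$ are then fixed, for every stage. Its copies are conditionally independent, and in each stage each of them is correct with probability at least $2/3$. By Hoeffding's inequality, a given majority fails with probability at most $m^{-2}$.

There are $q\ell$ majorities, so all of them are correct with probability $1-o(1)$. In that case no share is replaced. If, in addition, no coordinate is close to a rounding boundary, the actual run coincides with the ideal run.

{\em (5) Number of bits.} Let $n_c\le C\ln^2m$ be the number of copies, and put $\bar B=100n_c\mathcal C/N$. In the ideal run, let $X$ count the bits on the links of $i$ in one copy. If the input had its law for $i=1$, it would be independent of $i$, and we would have $\E X\le2\mathcal C/N$. By step (3),
\[
\E\min\{X,\bar B\}\le2\mathcal C/N+\bar B/m.
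\]
By Markov's inequality, the total over all copies reaches $\bar B$ with probability at most $1/50+n_c/m$. The players give up if this happens.

The resulting protocol has error probability below $1/10$. Its net points take at most $Cq\ell m\le Cm^2\ln^2m/\sqrt\chi$ bits. Theorem \ref{thm.singular} now gives
\[
\frac{C\,\mathcal C\ln^2m}N+\frac{Cm^2}{\sqrt{C_0}\ln^6m}\ge\frac{cm^2}{\ln^6m}.
\]
For large $C_0$, this proves the first bound in (b). For the second, take $i=1$, omit step (3), and use $\bar B=100n_c\mathcal C$. All inputs of the ideal run are then regular.
\end{proof}

\subsection{Proofs of Theorem \ref{thm.main}(ii), (iii) and Corollary \ref{cor.static}}\label{app.lower}

{\em (1) Episodes.} Say that the costs are \emph{at rest} if $H_i=h_1I/N$ and $R_i=0$ for all $i$. We take $d_i=0$ throughout. Let $1+\chi\le\kappa$. An input of a $(\chi,q)$-solver defines an \emph{episode}, in which each pair $(H_i,R_i)$ moves linearly through the following states.
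\begin{itemize}
\item From rest to $(h_1A_i,0)$, in time $h_1\chi/h_2$.
\item Successively to the $q$ states $(h_1A_i,-6\varepsilon h_1b_{ik})$, and then to $(h_1A_i,0)$, each in time $12\varepsilon/v$.
\item Back to rest, in time $h_1\chi/h_2$.
\end{itemize}
For $\chi=0$ we use only $A_i=I/N$ and omit the first and last parts.

During the first and last parts, $r^*=0$ and $|\dot H|\le h_2$. During the middle part, $H$ is constant and $r^*$ moves linearly between points of norm at most $6\varepsilon$. Thus every concatenation of episodes is admissible. It is regular if the inputs are, because then $0\preceq A_i-I/N\preceq\chi I$.

Fix a protocol that $\varepsilon$-tracks, and fix any finite sequence of earlier episodes. This yields a solver. Each agent computes the entire earlier history from the seed, runs the protocol on the next episode, and outputs $x_i/(6\varepsilon)$ at the end of each stage. By Lemma \ref{lem.solver}, some next episode makes the expected number of bits at least half of the stated bound. Choosing such an episode again and again gives one fixed family in which every episode is this expensive.

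{\em (2) Choice of parameters.} With $\chi=0$ and $q=1$, Lemma \ref{lem.solver}(a) gives a rate of at least $cNmv/\varepsilon$. This proves the claims if $m<C_0$ or $\Lambda^2<4C_0\ln^{16}m$.

Otherwise take $\chi=\Lambda^2/4$ and $q$ as in Lemma \ref{lem.solver}(b). Then $1+\chi\le\kappa$, $\chi\le m^2$ and $\Gamma^{1/3}\ge\Lambda-1\ge\sqrt\chi$. Hence
\[
\frac{h_1\chi}{h_2}=\frac{m\varepsilon}v\cdot\frac\chi\Gamma\le\frac{m\varepsilon}{v\sqrt\chi}.
\]
An episode therefore lasts at most $Cm\varepsilon\ln m/(v\Lambda)$. In expectation it uses at least $cNm^2/\ln^8m$ bits, or $cm^2/\ln^8m$ bits in the regular case. Dividing proves (ii) and (iii).

{\em (3) The time-invariant problem.} Put $\chi=\min\{\kappa,m^2\}/4$. Running a protocol as in Corollary \ref{cor.static} once per stage gives a $(\chi,q)$-solver whose cost is at most $q$ times that of the protocol. The lower bounds follow from Lemma \ref{lem.solver}(b) when its hypotheses hold, and otherwise from Lemma \ref{lem.solver}(a) with $q=1$.

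For the upper bound, apply Lemma \ref{lem.opt} with $\hat x=0$ and $\varepsilon=1$. If $\kappa\le m^2$, take $\hat H=0$ and the least power of $4$ with $K\ge1+2\kappa$. Otherwise refresh once and take $K=4$. The error is at most $1/(4\kappa)\le1/8$.

\subsection{Proof of Corollary \ref{cor.nonquadratic}}\label{app.general}

Lemma \ref{lem.opt} does not require $F$ to be quadratic, so \eqref{eq.K} and the acceptance test remain valid. After a refresh, the values $\sqrt K$ tried in the rest of the period sum to less than $2\sqrt{12\kappa}<7m$. Thus there is still at most one refresh per period, and the error bound follows as before.

Define $\Gamma$ with $h_2+h_3v$ in place of $h_2$. At $j$ periods after a refresh, every point of $\mathcal B$ is within $3\varepsilon+vj\tau$ of the point at which $\hat H$ was computed. Therefore
\[
\frac E{h_1}\le1+\frac{(h_2+h_3v)j\tau+3h_3\varepsilon}{h_1}\le1+\frac{(j+3)\Gamma}m.
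\]
So \eqref{eq.epoch} holds with $4\Gamma$ in place of $\Gamma$, and the bound on the rate follows.

Every admissible quadratic family satisfies Assumption \ref{as.general}. If $h_3v\le h_2$, Theorem \ref{thm.main}(ii) therefore gives the matching lower bound.

\end{document}
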